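# An Elementary Proof of the Fast-Rate PAC-Bayesian Bounds for Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan & Lu (2022) established two fast-rate guarantees for meta-learning, called the kl-bound and the Catoni-bound. Their derivation passes through a convex comparison with binomial variables, Maurer's moment estimate for the binary relative entropy, and two forms of Pinsker's inequality. We prove both guarantees without these tools, for all sample sizes and with the published constants. The task-level terms of the kl-bound follow from the linear Catoni inequality by rounding one parameter to an integer. The environment-level term follows by averaging Hoeffding's exponent over a unit interval. The proof is self-contained, and it avoids a one-sided improvement of the PAC-Bayes-kl inequality that the original argument uses without proof.

## 1. Introduction

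A meta-learner uses data from several related tasks to prepare for a task it has not yet seen. In the model of Baxter (2000), one observes $n$ tasks from a common environment and $m$ examples from each. PAC-Bayesian analysis of this model (Pentina & Lampert, 2014; Amit & Meir, 2018) bounds the risk on a new task by the training error plus two complexity terms, one for the sampling of tasks and one for the sampling of examples.

The main results of Guan & Lu (2022, Theorems 3–4) give the second term the fast rate $1/(mn)$. Their Catoni-bound does so at the price of a constant factor on the training error. Their kl-bound keeps the factor $1$ and is fast when the training error is small. The kl-bound is the harder of the two, because it must adapt to a training error and a divergence that are unknown in advance.

Despite its name, the kl-bound is an explicit inequality in which the binary relative entropy never appears. This paper removes that function from the proof as well. We make three contributions.

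**(1)** We obtain the task-level terms of the kl-bound directly from the linear Catoni inequality. The rounding loss fits inside a term that the bound already contains.

**(2)** We obtain the environment-level term from the mean and variance of a uniform distribution on a unit interval.

**(3)** We show that the two steps fail with total probability less than $\delta$. This gives the constants as published, whereas the original argument justifies slightly larger ones (Remark 1).

## 2. Related Work

**PAC-Bayes-kl Inequalities.** Explicit bounds of the kind studied here are usually derived by relaxing the kl inequality of Seeger (2002) and Maurer (2004), as in McAllester (2003). Maurer's constant $2\sqrt K$ for $K$ observations rests on Stirling's formula and a Riemann sum for $K\ge 8$. Smaller $K$ are checked numerically (Germain et al., 2015). For i.i.d. data, Jang et al. (2023) reach the kl inequality through a regret bound for betting. Integrating Hoeffding's tail bound gives a short proof of a square-root bound (Audibert, 2010, Appendix B), but with $\ln K$ in place of $\ln\sqrt K$, which is too weak here.

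**Tuning Linear Bounds.** Our Proposition 1 is the linear form of the bound of Catoni (2007), and its proof is the standard one (see McAllester, 2013, Appendix A). Union bounds over its parameter are also standard (Catoni, 2007; Seldin et al., 2012; van Erven, 2014). The usual geometric grids lose a multiplicative constant. Closest to our task-level step are Rodríguez-Gálvez et al. (2024), who optimize the same linear inequality to obtain explicit bounds. They obtain uniformity in the parameter from the kl inequality, which we avoid. Averaging over the parameter is the method of mixtures (Robbins, 1970), combined with a change of measure by Koolen & van Erven (2015) and Balsubramani (2015). What we add is a grid and an average for which the calculation takes a few lines and the required constants survive.

**PAC-Bayesian Meta-Learning.** We use the two-level reduction of Pentina & Lampert (2014), as do Guan & Lu (2022). Rezazadeh (2022) places such reductions in a general framework. Zakerinia & Lampert (2025) extend the fast rates to unequal sample sizes, with kl-type bounds that again carry Maurer's constant.

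*Table 1. Ingredients of the two proofs of the kl-bound. Here $K$ is $n$ or $mn$.*

| Step | Guan & Lu (2022) | This paper |
|---|---|---|
| Non-identical distributions | Binomial comparison (Berend & Tassa, 2010) | Product of one-variable bounds |
| The factor $\sqrt K$ | Maurer's moment estimate | A count of integers; the length of an interval |
| Explicit form | Joint convexity of kl; two Pinsker inequalities | Completing a square |
| The constant $2$ in the logarithms | An asserted one-sided kl inequality | $0.67+0.32<1$ |

## 3. Preliminary

We write $\mathcal K(\rho,\pi)$ for the KL-divergence and $\rho(Y)$ for $\mathbf E_{f\sim\rho}Y(f)$. All maps are assumed jointly measurable. A bound containing an infinite divergence is trivially true, so we consider only finite divergences.

### 3.1. The Setting of Independent Observations

Let $\xi_1,\dots,\xi_K$ be independent, not necessarily identically distributed. Let $\pi$ be a fixed probability measure on a set $\mathcal F$, and let $g_k(f,\xi_k)\in[0,1]$ for $f\in\mathcal F$. Put
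$$r(f)=\frac1K\sum_{k=1}^K g_k(f,\xi_k),\qquad R(f)=\mathbf E\,r(f).$$
Our bounds hold for all probability measures $\rho$ on $\mathcal F$ simultaneously, so $\rho$ may depend on the observations.

### 3.2. The Setting of Meta-Learning

Let $l(h,z)\in[0,1]$ be a loss. The pairs $(D_i,S_i)$, $1\le i\le n$, are i.i.d., with $D_i\sim\tau$ and $S_i=(z_{i1},\dots,z_{im})\sim D_i^m$. A fixed base learner maps a sample $S$ and a prior $P$ to a posterior $Q(S,P)$. Write $Q_i=Q(S_i,P)$ and $er(Q,D)=\mathbf E_{h\sim Q}\mathbf E_{z\sim D}\,l(h,z)$.

The hyper-prior $\mathcal P$ and the hyper-posterior $\mathcal Q$ are distributions over priors, and $\mathcal P$ is fixed in advance. The transfer risk, the expected multi-task risk and the empirical multi-task risk are
$$er(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\mathbf E_{D\sim\tau}\mathbf E_{S\sim D^m}\,er(Q(S,P),D),$$
$$\widetilde{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_{i}er(Q_i,D_i),\qquad
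\widehat{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\frac1{mn}\sum_{i,j}\mathbf E_{h\sim Q_i}l(h,z_{ij}).$$
We abbreviate
$$\mathcal K_1=\mathcal K(\mathcal Q,\mathcal P),\qquad \mathcal K_2=\mathcal K_1+\mathbf E_{P\sim\mathcal Q}\sum_{i=1}^n\mathcal K(Q_i,P).$$
The setting of Section 3.1 applies at two levels.

**Environment level.** Take $\xi_i=(D_i,S_i)$, $f=P$, $g_i=er(Q(S_i,P),D_i)$, $\pi=\mathcal P$ and $\rho=\mathcal Q$. Then
$$K=n,\quad \rho(R)=er(\mathcal Q),\quad \rho(r)=\widetilde{er}(\mathcal Q),\quad \mathcal K(\rho,\pi)=\mathcal K_1. \tag{1}$$

**Task level.** Condition on $D_1,\dots,D_n$, so that the $z_{ij}$ are independent. Take $f=(P,h_1,\dots,h_n)$ and $g_{ij}=l(h_i,z_{ij})$, with $\pi=\mathcal P(\mathrm dP)\prod_iP(\mathrm dh_i)$ and $\rho=\mathcal Q(\mathrm dP)\prod_iQ_i(\mathrm dh_i)$. Since $\frac{\mathrm d\rho}{\mathrm d\pi}=\frac{\mathrm d\mathcal Q}{\mathrm d\mathcal P}\prod_i\frac{\mathrm dQ_i}{\mathrm dP}$,
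$$K=mn,\quad \rho(R)=\widetilde{er}(\mathcal Q),\quad \rho(r)=\widehat{er}(\mathcal Q),\quad \mathcal K(\rho,\pi)=\mathcal K_2. \tag{2}$$
A probability bound that holds for every $D_1,\dots,D_n$ also holds unconditionally.

## 4. Theoretical Results

We first state three bounds for independent observations and then combine them across the two levels. Complete proofs are in Appendices A and B.

### 4.1. PAC-Bayesian Bounds for Independent Observations

In the setting of Section 3.1, fix $a>0$ and write
$$\varepsilon=\varepsilon(\rho)=\frac{\mathcal K(\rho,\pi)+a}{K}.$$

**Proposition 1.** *Fix $C>1$. Outside an event of probability at most $\mathrm e^{-a}$, every $\rho$ satisfies*
$$\rho(R)\le\frac{C}{C-1}\big(\rho(r)\ln C+\varepsilon\big).$$

The next two bounds have no tuning parameter.

**Proposition 2.** *Let $N=\lfloor\sqrt{K/(2a)}\rfloor$. Outside an event of probability at most $N\mathrm e^{-a}$, every $\rho$ satisfies*
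$$\rho(R)\le\rho(r)+\sqrt{2\rho(r)\varepsilon}+2\varepsilon .$$

**Proposition 3.** *Suppose $a\ge\frac12$. Outside an event of probability at most $\mathrm e^{7/24}\sqrt K\,\mathrm e^{-a}$, every $\rho$ satisfies*
$$\rho(R)\le\rho(r)+\sqrt{\varepsilon/2}.$$

**Proof Sketch.** With $C=1+1/u$, Proposition 1 bounds $\rho(R)-\rho(r)$ by $\rho(r)/(2u)+(u+1)\varepsilon$. The infimum over real $u>0$ is $\sqrt{2\rho(r)\varepsilon}+\varepsilon$. Rounding $u$ to a positive integer costs at most one more $\varepsilon$, and only $u\le N$ is ever needed. For Proposition 3, we treat the parameter in Hoeffding's exponent as part of the hypothesis. Its prior is uniform on an interval of length $\sqrt K$, and its posterior is uniform on a unit subinterval near the optimum. ∎

### 4.2. PAC-Bayesian Bounds for Meta-Learning

Proposition 3 at the environment level and Proposition 2 at the task level give the kl-bound.

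**Theorem 1** (Guan & Lu, 2022, Theorem 3). *Let $m,n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every hyper-posterior $\mathcal Q$ satisfies*
$$er(\mathcal Q)\le\widehat{er}(\mathcal Q)+\sqrt{\frac{\mathcal K_1+\ln\frac{2\sqrt n}{\delta}}{2n}}+\sqrt{\frac{2\Delta\,\widehat{er}(\mathcal Q)}{mn}}+\frac{2\Delta}{mn},$$
*where $\Delta=\mathcal K_2+\ln\frac{2\sqrt{mn}}{\delta}$.*

Proposition 1 at both levels gives the Catoni-bound. This half needs no new idea, since the standard proof of Proposition 1 works without identical distributions.

**Theorem 2** (Guan & Lu, 2022, Theorem 4). *Let $m,n\ge1$, $\delta\in(0,1)$ and $C_1,C_2>1$. With probability at least $1-\delta$, every hyper-posterior $\mathcal Q$ satisfies*
$$er(\mathcal Q)\le\frac{C_1C_2\ln C_1\ln C_2}{(C_1-1)(C_2-1)}\,\widehat{er}(\mathcal Q)+\frac{C_1\big(\mathcal K_1+\ln\frac2\delta\big)}{n(C_1-1)}+\frac{C_1C_2\ln C_1\big(\mathcal K_2+\ln\frac2\delta\big)}{(C_1-1)(C_2-1)\,nm}.$$

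**Remark 1.** Applying the kl inequality at both levels with failure probability $\delta/2$ gives Theorem 1 with $4\sqrt n$ and $4\sqrt{mn}$ inside the logarithms. Guan & Lu reduce $4$ to $2$ on the ground that only one tail is needed. However, the factor $2$ in $2\sqrt K$ comes from a moment estimate, and discarding a tail does not halve that estimate. For two independent Bernoulli variables with common mean $R\in(\frac12,1)$, and with $\mathrm{kl}$ the binary relative entropy,
$$\mathbf E\big[\mathrm e^{2\,\mathrm{kl}(r,R)}\mathbf 1_{r<R}\big]=1+\tfrac12>\sqrt2 .$$
Our proof shows that the published statement is nevertheless correct.

**Remark 2.** Guan & Lu derive their bounds from an intermediate result, their Theorem 2, which consists of two inequalities, each proved with confidence $1-\delta$. One is Proposition 1 with $C=\mathrm e^{\lambda/K}$ and $a=\ln(1/\delta)$. The other is the kl inequality. We do not use it, but Appendix C gives a direct proof for completeness.

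## 5. Conclusions

Both fast-rate bounds for meta-learning follow from the convexity of the exponential function and a change of measure. The adaptivity of the kl-bound requires only an integer rounding at the task level and a uniform average at the environment level. We have not addressed the extension of Guan & Lu to dependent samples.

## References

Amit, R. and Meir, R. Meta-learning by adjusting priors based on extended PAC-Bayes theory. In *ICML*, 2018.

Audibert, J.-Y. PAC-Bayesian aggregation and multi-armed bandits. arXiv:1011.3396, 2010.

Balsubramani, A. PAC-Bayes iterated logarithm bounds for martingale mixtures. arXiv:1506.06573, 2015.

Baxter, J. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12:149–198, 2000.

Berend, D. and Tassa, T. Improved bounds on Bell numbers and on moments of sums of random variables. *Probability and Mathematical Statistics*, 30:185–205, 2010.

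Catoni, O. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

Germain, P., Lacasse, A., Laviolette, F., Marchand, M., and Roy, J.-F. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 16:787–860, 2015.

Guan, J. and Lu, Z. Fast-rate PAC-Bayesian generalization bounds for meta-learning. In *ICML*, PMLR 162, 2022.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Jang, K., Jun, K.-S., Kuzborskij, I., and Orabona, F. Tighter PAC-Bayes bounds through coin-betting. In *COLT*, 2023.

Koolen, W. M. and van Erven, T. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

Krichevsky, R. E. and Trofimov, V. K. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27:199–207, 1981.

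Maurer, A. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

McAllester, D. Simplified PAC-Bayesian margin bounds. In *COLT*, 2003.

McAllester, D. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.

Orabona, F. and Jun, K.-S. Tight concentrations and confidence sequences from the regret of universal portfolio. arXiv:2110.14099, 2021.

Pentina, A. and Lampert, C. H. A PAC-Bayesian bound for lifelong learning. In *ICML*, 2014.

Rezazadeh, A. A unified view on PAC-Bayes bounds for meta-learning. In *ICML*, 2022.

Robbins, H. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.

Rodríguez-Gálvez, B., Thobaben, R., and Skoglund, M. More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to anytime validity. *JMLR*, 25, 2024.

Seeger, M. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3:233–269, 2002.

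Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 58:7086–7093, 2012.

van Erven, T. PAC-Bayes mini-tutorial: A continuous union bound. arXiv:1405.1580, 2014.

Zakerinia, H. and Lampert, C. H. Fast rate bounds for multi-task and meta-learning with different sample sizes. In *NeurIPS*, 2025.

# APPENDIX

## A. Auxiliary Results

Both lemmas are classical. The first is the Donsker–Varadhan change of measure in its usual PAC-Bayesian form (Catoni, 2007). The second goes back to Hoeffding (1963).

**Lemma 1.** *Let $Y(f)$, $f\in\mathcal F$, be random variables, bounded below by a constant, with $\mathbf E\,\mathrm e^{Y(f)}\le1$. Let $b\in\mathbb R$. Outside an event of probability at most $\mathrm e^{-b}$, every $\rho$ satisfies $\rho(Y)\le\mathcal K(\rho,\pi)+b$.*

**Proof.** Since $\mathbf E\,\pi(\mathrm e^Y)\le1$, Markov's inequality gives $\pi(\mathrm e^Y)\le \mathrm e^b$ outside such an event. With $\varphi=\mathrm d\rho/\mathrm d\pi$, Jensen's inequality then gives
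$$\rho(Y)-\mathcal K(\rho,\pi)=\rho\big(\ln(\mathrm e^Y/\varphi)\big)\le\ln\rho(\mathrm e^Y/\varphi)\le\ln\pi(\mathrm e^Y)\le b.\qquad∎$$

**Lemma 2.** *In the setting of Section 3.1, fix $f$ and write $r=r(f)$, $R=R(f)$. For $C>1$ and $t\in\mathbb R$,*
$$\mathbf E\exp\big\{K\big[(1-1/C)R-r\ln C\big]\big\}\le1, \tag{3}$$
$$\mathbf E\exp\big\{4t\sqrt K(R-r)-2t^2\big\}\le1. \tag{4}$$

**Proof.** Let $p_k=\mathbf E\,g_k(f,\xi_k)$. By convexity, $\mathrm e^{-\lambda x}\le1-x+x\mathrm e^{-\lambda}$ for $x\in[0,1]$ and $\lambda\in\mathbb R$. By independence,
$$\ln\mathbf E\,\mathrm e^{-\lambda Kr}\le\sum_k\psi_k(\lambda),\qquad\psi_k(\lambda)=\ln(1-p_k+p_k\mathrm e^{-\lambda}). \tag{5}$$
Since $\ln y\le y-1$, we have $\psi_k(\ln C)\le-(1-1/C)p_k$, which gives (3).

Next, $\psi_k(0)=0$, $\psi_k'(0)=-p_k$ and $\psi_k''=q(1-q)\le\frac14$, where $q=p_k\mathrm e^{-\lambda-\psi_k(\lambda)}$. Hence $\psi_k(\lambda)\le-\lambda p_k+\lambda^2/8$. Taking $\lambda=4t/\sqrt K$ gives (4). ∎

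## B. Proofs of the PAC-Bayesian Bounds

### B.1. Proofs for Independent Observations

**Proof of Proposition 1.** Apply Lemma 1 with $b=a$ to the exponent in (3), and rearrange. ∎

**Proof of Proposition 2.** Apply Proposition 1 with $C=1+1/u$ for $u=1,\dots,N$. The inequality $y\le\sinh y$ at $y=\ln C$ gives $\frac{C\ln C}{C-1}\le\frac{C+1}2=1+\frac1{2u}$. So, outside an event of probability at most $N\mathrm e^{-a}$,
$$\rho(R)-\rho(r)\le\frac{\rho(r)}{2u}+(u+1)\varepsilon\qquad\text{for all }\rho\text{ and all }u\in\{1,\dots,N\}. \tag{6}$$

Fix $\rho$. We may assume $2\varepsilon\le1$, since otherwise the claim follows from $\rho(R)\le1$. Put
$$s=\sqrt{\rho(r)/(2\varepsilon)},\qquad u=\max\{1,\lfloor s\rfloor\}.$$
Then $2\varepsilon u^2\le\max\{2\varepsilon,\rho(r)\}\le1$. As $\varepsilon\ge a/K$, this shows $u\le N$. Also $(s-u)^2\le1\le u$, so (6) gives
$$\rho(R)-\rho(r)\le\varepsilon\Big(2s+1+\frac{(s-u)^2}{u}\Big)\le2\varepsilon s+2\varepsilon=\sqrt{2\rho(r)\varepsilon}+2\varepsilon.\qquad∎$$

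**Proof of Proposition 3.** Let $U_J$ denote the uniform distribution on an interval $J$, and let $I=[\frac14,\sqrt K+\frac14]$. Apply Lemma 1 to the exponent in (4), viewed as a function of $(f,t)\in\mathcal F\times I$, with prior $\pi\otimes U_I$ and
$$b=a-\ln\sqrt K-\tfrac7{24}.$$
The exceptional event has probability at most $\mathrm e^{-b}$, as required.

Outside it, fix $\rho$ and put $z=\sqrt K\,(\rho(R)-\rho(r))\le\sqrt K$. We must show $z\le\sqrt{(\mathcal K(\rho,\pi)+a)/2}$. Since $a\ge\frac12$, we may assume $z\ge\frac12$.

The midpoints of the unit subintervals of $I$ fill $[\frac34,\sqrt K-\frac14]$, so one such subinterval $J$ has its midpoint within $\frac14$ of $z$. Since $U_J$ has variance $\frac1{12}$,
$$\mathbf E_{t\sim U_J}(4tz-2t^2)=2z^2-2\,\mathbf E_{t\sim U_J}(t-z)^2\ge2z^2-2\Big(\frac1{12}+\frac1{16}\Big)=2z^2-\frac7{24}.$$
The posterior $\rho\otimes U_J$ has divergence $\mathcal K(\rho,\pi)+\ln\sqrt K$ from the prior. Lemma 1 therefore bounds the left side by $\mathcal K(\rho,\pi)+a-\frac7{24}$. Hence $2z^2\le\mathcal K(\rho,\pi)+a$. ∎

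### B.2. Proofs for Meta-Learning

**Proof of Theorem 1.** Apply Proposition 3 to (1) with $a=\ln\frac{2\sqrt n}\delta>\frac12$. Outside an event of probability at most $\mathrm e^{7/24}\delta/2<0.67\,\delta$, every $\mathcal Q$ satisfies
$$er(\mathcal Q)\le\widetilde{er}(\mathcal Q)+\sqrt{\frac{\mathcal K_1+\ln\frac{2\sqrt n}\delta}{2n}}.$$

Apply Proposition 2 to (2) with $a=\ln\frac{2\sqrt{mn}}\delta$, so that $2a>\ln(4mn)$. Then $N=0$ if $mn\le2$, and $N\le\sqrt{mn/\ln12}$ otherwise. Outside an event of probability at most $\delta/(2\sqrt{\ln12})<0.32\,\delta$, every $\mathcal Q$ therefore satisfies
$$\widetilde{er}(\mathcal Q)\le\widehat{er}(\mathcal Q)+\sqrt{\frac{2\Delta\,\widehat{er}(\mathcal Q)}{mn}}+\frac{2\Delta}{mn}.$$
Both inequalities hold with probability at least $1-\delta$, and their sum is the claim. ∎

**Proof of Theorem 2.** Apply Proposition 1 with $a=\ln\frac2\delta$, to (1) with $C=C_1$ and to (2) with $C=C_2$. With probability at least $1-\delta$, every $\mathcal Q$ satisfies both
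$$er(\mathcal Q)\le\frac{C_1}{C_1-1}\Big(\widetilde{er}(\mathcal Q)\ln C_1+\frac{\mathcal K_1+a}{n}\Big)
\quad\text{and}\quad
\widetilde{er}(\mathcal Q)\le\frac{C_2}{C_2-1}\Big(\widehat{er}(\mathcal Q)\ln C_2+\frac{\mathcal K_2+a}{mn}\Big).$$
Substitute the second inequality into the first. ∎

## C. A Direct Proof of the Intermediate kl Inequality

Theorems 1 and 2 do not depend on this appendix. The argument is the arcsine mixture of Krichevsky & Trofimov (1981), used for concentration by Orabona & Jun (2021) and for PAC-Bayesian bounds by Jang et al. (2023). We record that it covers unequal means without a binomial comparison. Write $\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.

**Proposition 4** (Guan & Lu, 2022, Theorem 2, first inequality). *In the setting of Section 3.1, with probability at least $1-\delta$, every $\rho$ satisfies*
$$K\,\mathrm{kl}(\rho(r),\rho(R))\le\mathcal K(\rho,\pi)+\ln(2\sqrt K/\delta).$$

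**Proof.** By Lemma 1 and the joint convexity of kl, it suffices to show $\mathbf E\,\mathrm e^{K\mathrm{kl}(r,R)}\le2\sqrt K$ for each $f$. If $R\in\{0,1\}$, then $r=R$ almost surely, so assume $0<R<1$.

By (5) and the concavity of the logarithm, $\mathbf E\,\mathrm e^{-\lambda Kr}\le(1-R+R\mathrm e^{-\lambda})^K$. For $t\in(0,1)$, the choice $\mathrm e^{-\lambda}=\frac{t(1-R)}{(1-t)R}$ turns this into
$$\mathbf E\Big[\Big(\frac tR\Big)^{Kr}\Big(\frac{1-t}{1-R}\Big)^{K-Kr}\Big]\le1.$$
Averaging over $t\sim\mathrm{Beta}(\frac12,\frac12)$ gives $\mathbf E\big[\mathrm e^{K\mathrm{kl}(r,R)}\,w(Kr)\big]\le1$, where, with $0^0=1$,
$$w(x)=\frac{K^K\,G(x)\,G(K-x)}{\Gamma(\frac12)^2\,K!},\qquad G(x)=\frac{\Gamma(x+\frac12)}{x^x}.$$
For $x>0$, the series for $(\ln\Gamma)''$ gives
$$(\ln G)''(x)=\sum_{j\ge0}\frac1{(x+j+\frac12)^2}-\frac1x\le\sum_{j\ge0}\frac1{(x+j)(x+j+1)}-\frac1x=0.$$
Thus $w$ is continuous, log-concave and symmetric on $[0,K]$. Its minimum is therefore
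$$w(0)=\prod_{j=1}^K\frac{2j-1}{2j}\ge\frac12\prod_{j=2}^K\sqrt{\frac{j-1}j}=\frac1{2\sqrt K}.\qquad∎$$
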